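# Learning Scenario Languages over Fixed Processes in Time Polynomial in the Rank of Their Best Partial-Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of learning a distributed system from scenarios given as message sequence charts (MSCs). A partial-order reduction keeps only enough states to run every scenario in at least one order. We show that, for each fixed number of processes, every MSC language with a finite reduction can be learned from membership and equivalence queries. The time is polynomial in the alphabet size, the counterexample length, and the least *rank* of a reduction. This rank is at most the number of states of the smallest reduction and can be exponentially less. The learner is given neither a schedule nor a channel bound. The underlying construction also yields a Myhill–Nerode theorem for relations of every arity: a relation has a finite reduction iff a deterministic multitape automaton accepts it, and the blow-up is polynomial for fixed arity. For product languages we obtain a message-passing automaton, in time polynomial in the size, rather than the rank, of the best reduction.

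## 1 Introduction

An engineer can usually tell whether a scenario is wanted long before a design exists. Bollig, Katoen, Kern and Leucker [6] turned this observation into a synthesis method. The engineer classifies MSCs and criticizes hypotheses, and an extension of Angluin's algorithm [3] produces a message-passing automaton (MPA). The method represents an MSC language by all its linearizations, or by all those that respect a given channel bound. Its cost is governed by the minimal automaton of that word language.

Most of this automaton may be redundant, since one linearization of each MSC carries all the information. Model checkers exploit this by partial-order reduction [9]. A learner is in a worse position than a model checker: the good schedules depend on the system, and the system is unknown. Moreover, the best reduction may schedule the beginning of an MSC according to how that MSC ends.

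This paper shows that a learner can nevertheless compete with the best reduction. We call the least number of states of a reduction the *index* of the language, and the least dimension of the space spanned by its states the *rank*. For every fixed number $k$ of processes, or tapes, we prove the following.

- A relation of index $n$ is accepted by a deterministic $k$-tape automaton of size polynomial in $n$ and the alphabet size. Hence finite index characterizes the deterministic rational relations (Theorem 1).
- A relation of finite rank can be learned in time polynomial in its rank, the alphabet size and the counterexample length. The hypotheses are $k$-tape automata that count runs modulo 2. With the index in place of the rank, they are deterministic (Theorem 2).
- These bounds hold for MSC languages with a teacher who only sees MSCs. For a product language, the deterministic version delivers a product MPA (Theorem 3).

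The degrees of the polynomials are $k^{O(k)}$. For deterministic automata we show that the degree has to grow at least linearly with $k$.

Several earlier works learn concurrent or multitape models. The journal version [7] of [6] saves space by storing normal forms of linearizations, but the schedules are still fixed in advance. Muscholl and Walukiewicz [13] learn sound deterministic negotiations in polynomial time, using the special structure of that model. Closest to us, Yokomori [16] learns deterministic two-tape automata with nondeterministic hypotheses, in time polynomial in the number of states and the counterexample length. That number of states bounds the rank and can be exponentially larger. Melideo and Varricchio [12] learn two-tape automata with multiplicities when one tape is unary.

We borrow observation tables from [3], their linear version from [5], and the analysis of counterexamples from [15]. Treating tuples of prefixes as candidate states is in the spirit of [16]. The new ingredient is a system of $k$ layered dictionaries (Section 4.1). It lets an automaton keep up with a schedule that it cannot predict.

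Sections 2 and 3 introduce reductions and multitape automata. Section 4 proves the determinization theorem, and Section 5 presents the learning algorithm. Section 6 applies it to MSCs and MPA.

## 2 Message Sequence Charts and Their Reductions

Let $Proc=\{1,\dots,k\}$ with $k\ge2$. Each $p\in Proc$ has a finite alphabet $\Sigma_p$ and an end marker $\#_p$. The sets $\Gamma_p=\Sigma_p\cup\{\#_p\}$ are disjoint, and $\Gamma$ is their union.

A *tuple* is an element of $\prod_p\Gamma_p^*$. Tuples are concatenated componentwise, $\varepsilon$ is the empty tuple, and $x$ is a *prefix* of $xy$. We write $|x|$ for the total length of $x$, and $x_F$ for its restriction to $F\subseteq Proc$. A word $w\in\Gamma^*$ is a *linearization* of the tuple $[w]$ of its projections. A letter $a$ is identified with $[a]$.

A tuple is *complete* if it belongs to $\prod_p\Sigma_p^*\#_p$. A *relation* is a set $R$ of complete tuples. To avoid trivial cases, the relations and languages to be represented or learned are nonempty. The *residual* of a tuple $x$ is $\mathrm{res}(x)=\{y\mid xy\in R\}$. We regard sets as vectors over $\mathbb F_2$.

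**Definition 1 (Reduction).** A *reduction* of $R$ is a set $Q$ of residuals such that every $x\in R$ has a linearization $w$ with $\mathrm{res}([v])\in Q$ for all prefixes $v$ of $w$. The *index* $\mathrm{ind}(R)$ is the least cardinality of a reduction. The *rank* $\mathrm{rk}(R)$ is the least dimension of the span of a reduction.

If either number is finite, so is the other, and $\mathrm{rk}(R)\le\mathrm{ind}(R)\le2^{\mathrm{rk}(R)}$.

A *reduced automaton* for $R$ is a partial deterministic finite automaton (DFA) $\mathcal G$ over $\Gamma$ with two properties:

- $R=\{[w]\mid w\in L(\mathcal G)\}$;
- words leading to the same state have tuples with the same residual.

This is a multitape analogue of semantic determinism [1]. The residuals of the reachable states form a reduction. Conversely, a finite reduction is the state set of a reduced automaton, with the transitions $\mathrm{res}(x)\xrightarrow{a}\mathrm{res}(xa)$ that stay inside it. So the index is the least number of states of a reduced automaton.

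For MSCs, fix a finite set $Msg$. Let $\Sigma_p$ consist of the actions $!(p,q,a)$ and $?(p,q,a)$, by which $p$ sends $a\in Msg$ to $q\neq p$ or receives it from $q$. We identify an MSC with the complete tuple of its process lines. Thus a complete tuple is an *MSC* iff

- **(M1)** on each channel, the sequence of messages sent equals the sequence received, and
- **(M2)** the process orders, together with the edges from the $i$-th send to the $i$-th receive of each channel, form an acyclic graph.

In this way an MSC language $\mathcal L$ is a relation.

As in [6], $Lin(\mathcal L)$ contains the linearizations of members of $\mathcal L$ that respect the graph in (M2), with the markers left out. Its subset $Lin^B(\mathcal L)$ contains those in which no channel ever holds more than $B$ messages. We put $Lin^\infty=Lin$. A *representative* of $\mathcal L$ is a subset of $Lin(\mathcal L)$ with at least one word for each MSC of $\mathcal L$.

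**Proposition 1.** *Let $B\in\mathbb N\cup\{\infty\}$, let $L=Lin^B(\mathcal L)$, and let $K\subseteq L$ be a representative of $\mathcal L$. Let $X$ be the set of word residuals $v^{-1}L$, where $v$ ranges over the prefixes of words in $K$. Then $\mathrm{ind}(\mathcal L)\le(k+1)|X|$ and $\mathrm{rk}(\mathcal L)\le(k+1)\dim\mathrm{span}(X)$.*

*Proof:* Let $v$ be such a prefix, and suppose $M=[v]y\in\mathcal L$. Take a word $w\in K$ for $M$, and obtain $v'$ by deleting the events of $v$ from it. These events are downward closed in $M$, so $vv'\in Lin(\{M\})$. Every prefix of $vv'$ that extends $v$ consists of the events of $v$ and those of a prefix of $w$. Its number of sends on a channel is the maximum of the two corresponding numbers, and likewise for receives. Hence $vv'$ respects the bound $B$.

Now group the prefixes $v$ by the channel contents $\chi$ that they leave. Fix $\chi$ and a tuple $y$. Suppose some word $v'$ with $[v'\#_1\cdots\#_k]=y$ can be executed from $\chi$ within the bound $B$ and empties the channels. Then, for every $v$ in the group, $y\in\mathrm{res}([v])$ iff $v'\in v^{-1}L$. If there is no such $v'$, then $y\notin\mathrm{res}([v])$ throughout the group, by the first paragraph. So within a group, $\mathrm{res}([v])$ is a linear function of $v^{-1}L$.

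Word residuals from different groups are disjoint, since a word that empties the channels determines their previous contents. Hence the number of the residuals $\mathrm{res}([v])$ is at most $|X|$, and the dimension of their span is at most that of $X$. Finally, append $\#_1\cdots\#_k$ to the words of $K$. This adds at most $k$ linear images of that family. $\square$

Take any deterministic automaton for $Lin(\mathcal L)$, finite or not, and delete states and transitions so that a representative is still accepted. If $n$ states remain, then the index is at most $(k+1)n$. The same bound holds if $n$ is the size of the DFA learned in [6]. The next two examples show that both steps, from that DFA to the index and from the index to the rank, can save an exponential.

**Example 1.** Two processes each send $j$ copies of a message to the other before receiving $j$ copies. Afterwards, process 1 sends an arbitrary word over $\{a,b\}$ to process 2. The opening phase forces a channel bound $B\ge j$. A DFA for $Lin^B$ must then distinguish at least $2^j$ channel contents. The index is $O(j)$, because in the second phase each message can be received at once.

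**Example 2.** Process 1 sends to process 2 a word over $\{a,b\}$ whose $j$-th letter from the end is $a$. Receive each message at once. The residual after an exchange is the sum of $\mathcal L$ and some of the $j$ languages "exactly $i$ more messages are sent", for $0\le i<j$. So the rank is $O(j)$.

The index is at least $2^{j-1}$. For $u\in\{a,b\}^j$, take any linearization of the MSC that transmits $ua^j$, and stop when one process has first performed $j$ actions. The projection of the residual onto that process determines $u$.

## 3 Multitape Automata

**Definition 2 ($k$-tape automaton).** A *$k$-tape automaton* is a finite automaton over $\Gamma$ with one initial state such that

- the transitions leaving any one state all read from the same $\Gamma_p$,
- final states have no outgoing transitions, and
- the label of every accepting path linearizes a complete tuple.

It accepts a tuple $x$ if the number of accepting paths labelled by linearizations of $x$ is odd. It is *deterministic* if it is deterministic as a word automaton.

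A deterministic automaton has at most one accepting path per tuple. It is the model of Rabin and Scott [14] with end markers, normalized to read its whole input. The relations it accepts are called *deterministic rational*.

**Lemma 1.** *A deterministic $k$-tape automaton is a reduced automaton for its relation.*

*Proof:* Let $v$ lead to a state $q$. The accepting path of a tuple $[v]y$ begins with $v$, since each state determines the tape and the tuple determines the letter. So $\mathrm{res}([v])$ is the set of tuples accepted from $q$. $\square$

**Example 3.** Consider a DFA labelled by exchanges "$p$ sends $a$ to $q$". Suppose that the transitions leaving a state have the same sender and that final states have none. This is the automaton form of a global type with sender-driven choice [11]. Its MSC language has index linear in its size and $k$: a deterministic $k$-tape automaton reads the sender's action and then the receiver's.

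### 3.1 Automata Given by Rules

We treat index and rank together by working in one of two *modes*.

| | Plain mode | Linear mode |
|---|---|---|
| A *combination* of tuples | a single tuple | a finite formal sum over $\mathbb F_2$, possibly empty |
| $\langle X\rangle$ | $X$ | the span of $X$ |
| $\dim X$ | the cardinality of $X$ | the dimension of the span |

Let $f$ be the characteristic function of $R$. Both $f$ and concatenation extend linearly to combinations.

A *rule* has the form $(h,a)\to\gamma$, with a tuple $h$, a letter $a$ and a combination $\gamma$. It asserts that $f(hay)=f(\gamma y)$ for all $y$.

A finite set of rules, at most one for each pair $(h,a)$, defines a machine with configurations $(h,c,O)$. The *history* $h$ is a tuple. The *lookahead* $c$ is a tuple with at most one letter per component. The set $O\subseteq Proc$ records the tapes whose marker has been read. The machine starts in $(\varepsilon,\varepsilon,\emptyset)$ and always takes the first applicable step below.

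1. If $c_p=\varepsilon$ for some $p\notin O$, take the least such $p$. Read a letter from tape $p$ into $c_p$. If it is $\#_p$, add $p$ to $O$.
2. If $c=\varepsilon$, halt, and accept iff $h\in R$.
3. If there is a rule $(h,c_t)\to\gamma$, take the least such $t$. Clear $c_t$, and branch over the summands of $\gamma$ as new histories.
4. Otherwise reject. We call such a configuration a *dead end*.

Step 3 occurs at most $k$ times in a row. Eliminating these silent steps, with paths counted modulo 2, gives a $k$-tape automaton. In plain mode it is deterministic. If all histories lie in a set $H$, it has at most $|H|\,(2|\Gamma|)^k$ states.

**Lemma 2.** *Suppose that the machine errs on a complete tuple $x$. Then some run on $x$ reaches a configuration $(h,c,O)$, with unread input $y$, at which one of the following holds.*

- *(i) A rule $(h,a)\to\gamma$ is applied and $f(hay')\ne f(\gamma y')$, where $cy=ay'$.*
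- *(ii) The configuration is a dead end and $hcy\in R$.*

*For fixed $k$, it can be found in polynomial time using queries to $f$.*

*Proof:* Call a configuration with unread input $y$ *wrong* if the parity of its accepting continuations differs from $f(hcy)$. The initial one is wrong. Step 1 changes neither quantity, and a configuration at step 2 is never wrong. At step 3, either (i) holds or, by linearity, some successor is wrong. A wrong dead end satisfies (ii). So following wrong configurations leads to (i) or (ii). The parities are computed by dynamic programming over configurations and the at most $(|x|+1)^k$ suffixes of $x$. $\square$

**Lemma 3.** *In case (ii), every linearization of $hcy$ has a prefix $w$ such that $[w]=bc_t$, where $c_t\neq\varepsilon$, $h=bz$ and $z_t=\varepsilon$. In particular $hc_t=bc_tz$.*

*Proof:* Take the longest prefix of the linearization whose tuple $b$ is a prefix of $h$. Since $c\ne\varepsilon$, a letter $a\in\Gamma_t$ follows it. By maximality, $b_t=h_t$, so $a$ is the first letter of $c_ty_t$. At a dead end, $c_t=\varepsilon$ implies $t\in O$ and hence $y_t=\varepsilon$. Therefore $a=c_t$. $\square$

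## 4 A Myhill–Nerode Theorem for Relations

Lemma 3 suggests a way to choose rules. A good linearization leaves the history $h=bz$ at the tuple $bc_t$, whose residual lies in the reduction. We could replace $bc_t$ by a standard tuple $u$ with the same residual and continue with $uz$. But the next good linearization may leave $uz$ somewhere inside $u$. Unfinished parts of standard tuples then pile up without bound.

We could avoid a pile on some tapes by requiring $u$ to agree with $b$ there. Then $u$ depends on earlier standard tuples, and these dependencies form unbounded chains. The following construction bounds both the piles and the chains by $k$.

### 4.1 Layered Dictionaries

**Definition 3 (Dictionary).** A *dictionary* consists of finite sets $U_0,\dots,U_{k-1}$ of *samples* $(F,u)$, where $F\subseteq Proc$ and $u$ is a tuple. Let $D_{\ell,p}$ consist of the empty word and all factors of the words $u_p$ with $(F,u)\in U_\ell$. Put
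$$W_{\ell,p}=D_{0,p}D_{1,p}\cdots D_{\ell-1,p},$$
so that $W_{0,p}=\{\varepsilon\}$. We require that
$$u_p\in W_{\ell,p}\quad\text{for all }(F,u)\in U_\ell\text{ and }p\in F.$$
The set of *histories* of the dictionary is $H=\prod_pW_{k,p}$.

**Lemma 4 (Free layer).** *Let $h=bz\in H$ with $z_t=\varepsilon$. One can compute in polynomial time a layer $\ell<k$ and a set $F\subseteq Proc\setminus\{t\}$ such that*

1. *$b_p\in W_{\ell,p}$ for all $p\in F$, and*
2. *$uz\in H$ for every sample $(F,u)\in U_\ell$ with $u_F=b_F$.*

*Both statements remain true when samples are added to the dictionary.*

*Proof:* For each $p\ne t$, factorize $h_p=d_0\cdots d_{k-1}$ with $d_i\in D_{i,p}$, by dynamic programming. Choose $\ell_p$ such that the cut between $b_p$ and $z_p$ lies inside $d_{\ell_p}$ or at one of its ends. Since the sets $D_{i,p}$ are closed under factors,
$$b_p\in D_{0,p}\cdots D_{\ell_p,p}\qquad\text{and}\qquad z_p\in D_{\ell_p,p}\cdots D_{k-1,p}.$$
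There are $k$ layers and only $k-1$ numbers $\ell_p$. Let $\ell$ be a layer different from all of them, and let $F=\{p\ne t\mid\ell_p<\ell\}$. Statement 1 follows, since every $D_{i,p}$ contains the empty word.

For statement 2, first let $p\in F$. Then $u_pz_p=b_pz_p=h_p\in W_{k,p}$. If $p\notin F$, then $p=t$ or $\ell_p>\ell$. In both cases $z_p\in D_{\ell+1,p}\cdots D_{k-1,p}$. As $u_p\in D_{\ell,p}$, we get $u_pz_p\in W_{k,p}$.

Adding samples only enlarges the sets $D_{i,p}$, so the same argument applies afterwards. $\square$

The *class* of a sample $(F,u)\in U_\ell$ is the triple $(\ell,F,u_F)$.

**Lemma 5.** *Let $\sigma,\lambda\ge1$. If each class has at most $\sigma$ samples and each sampled tuple has length at most $\lambda$, then $|H|\le(2\sigma\lambda)^{k^{O(k)}}$.*

*Proof:* Let $w_\ell=\max_p|W_{\ell,p}|$. Layer $\ell$ has at most $(w_\ell+1)^k\le(2w_\ell)^k$ classes. Hence $|D_{\ell,p}|\le1+\sigma\lambda^2(2w_\ell)^k$, and so
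$$w_{\ell+1}\le\sigma\lambda^2(2w_\ell)^{k+1}.$$
The claim follows from $w_0=1$ and $|H|\le w_k^k$. $\square$

### 4.2 Determinization

**Theorem 1.** *A relation is deterministic rational iff it has finite index, and iff it has finite rank. A relation of index $n$ is accepted by a deterministic $k$-tape automaton with $(n|\Gamma|)^{k^{O(k)}}$ states. For fixed $k$, any reduced automaton can be converted into a deterministic $k$-tape automaton for the same relation in polynomial time.*

*Proof:* By Lemma 1, it suffices to convert a reduced automaton $\mathcal G$ with $n$ states. We work in plain mode.

*The dictionary.* Define $U_0,U_1,\dots$ in this order. Consider each $F\subseteq Proc$, each $v\in\prod_{p\in F}W_{\ell,p}$ and each state $q$. If some word $w$ with $[w]_F=v$ leads to $q$, choose a shortest one and put $(F,[w])$ into $U_\ell$. Each class then has at most $n$ samples.

Two different prefixes of such a shortest word cannot have both the same state and the same $F$-part, since the factor between them could be removed. Thus $|w|<n(|v|+1)$. Let $\lambda_\ell$ be the greatest length of a word in any $W_{\ell,p}$. We obtain $\lambda_{\ell+1}\le\lambda_\ell+n(k\lambda_\ell+1)$, and so $\lambda_\ell<(kn+1)^\ell$. All samples therefore have length at most $(kn+1)^k$. By Lemma 5, $|H|\le(2n)^{k^{O(k)}}$.

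*The rules.* For $h\in H$ and $a\in\Gamma_t$, look for a factorization $h=bz$ with $z_t=\varepsilon$ and a sampled tuple $u$ such that

- $uz\in H$, and
- $ba$ and $u$ have linearizations leading to the same state of $\mathcal G$.

If they exist, add one rule $(h,a)\to uz$.

*Correctness.* Since $\mathcal G$ is reduced, $ba$ and $u$ have the same residual. So do $ha=baz$ and $uz$. Hence case (i) of Lemma 2 cannot occur.

Suppose that case (ii) occurs. Apply Lemma 3 to a linearization of $hcy$ accepted by $\mathcal G$. This gives $h=bz$ and a linearization of $bc_t$ that leads to some state $q$. Take $\ell$ and $F$ from Lemma 4. Since $t\notin F$, we have $(bc_t)_F=b_F$, and this lies in $\prod_{p\in F}W_{\ell,p}$. So $U_\ell$ contains a sample $(F,u)$ chosen for $b_F$ and $q$. By Lemma 4, $uz\in H$. There is thus a rule for $(h,c_t)$, and the configuration is not a dead end.

By Lemma 2, the machine accepts $R$. For fixed $k$, the samples are found by breadth-first search over pairs of a state and a prefix of $v$. The rules, and the tests $h\in R$, are computed by dynamic programming over prefixes of tuples. $\square$

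It is undecidable whether two arbitrary finite automata over $\Gamma$ describe the same relation [8]. For deterministic $k$-tape automata the problem is decidable [10], and in polynomial time when $k$ is fixed [4]. Theorem 1 therefore gives:

**Corollary 1.** *For fixed $k$, given two automata that are promised to be reduced, one can decide in polynomial time whether they describe the same relation.*

The exponent in Theorem 1 cannot be independent of $k$.

**Proposition 2.** *Let $k=2j\ge4$ and $|Msg|=\mu\ge j$. There is a finite MSC language of index $O(k^3\mu)$ for which every deterministic $k$-tape automaton has at least $\binom{\mu}{j-1}$ states.*

*Proof:* Split the processes into $j$ pairs. In each pair, the first process sends one message to the second. Accept if two of the $j$ messages are equal.

A reduction executes two equal exchanges first, then the others in increasing order, and then the markers. Its state records the chosen pairs, its progress and at most one message. This gives the bound on the index.

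Now take a deterministic automaton and a set $A\subseteq Msg$ of size $j-1$. Supply the input so that the $i$-th pair that the automaton inspects carries the $i$-th element of $A$. Stop just after its first inspection of the $(j-1)$-th pair. The run gets that far, because the input read can always be completed to a member of the language.

The residual at this point identifies the uninspected pair, as the only one in which both processes still have an action to perform. The messages that it allows for that pair are exactly those in $A$. By Lemma 1, different sets $A$ give different states. $\square$

## 5 Learning Relations

The *Learner* knows $\Gamma$. In a membership query it asks for a value $f(x)$. In an equivalence query it submits a $k$-tape automaton, and the *Teacher* either accepts it or returns a complete tuple on which it errs.

Fix a mode and a reduction $Q$ with $n=\dim Q$ minimal and finite. So $n$ is the index in plain mode and the rank in linear mode. The algorithm uses neither $Q$ nor $n$.

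### 5.1 The Table

The Learner keeps finite sets $S$ and $E$ of tuples, both initially $\{\varepsilon\}$. For a combination $\alpha$, let $\mathrm{row}(\alpha)=(f(\alpha e))_{e\in E}$. The rows of $S\cup S\Gamma$ are obtained by membership queries.

Fix a minimal subset $S_0\subseteq S$ with $\langle\mathrm{row}(S_0)\rangle=\langle\mathrm{row}(S)\rangle$. If $\mathrm{row}(\alpha)\in\langle\mathrm{row}(S)\rangle$, let $\lfloor\alpha\rfloor$ be the unique combination over $S_0$ with the same row. Otherwise $\lfloor\alpha\rfloor$ is undefined.

We define a partial map $\mathrm{val}$ from tuples to combinations over $S_0$. Put $\mathrm{val}(\varepsilon)=\lfloor\varepsilon\rfloor$. For $x\ne\varepsilon$, put
$$\mathrm{val}(x)=\lfloor\mathrm{val}(x')\,a\rfloor,$$
where $x=x'a$ with $a\in\Gamma_p$, and $p$ is least such that the right-hand side is defined. If there is no such $p$, then $\mathrm{val}(x)$ is undefined. For fixed $k$, dynamic programming over the prefixes of $x$ computes $\mathrm{val}(x)$ in polynomial time. We extend $\mathrm{val}$ linearly.

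A *mismatch* is a pair $(x,y)$ of tuples such that $\mathrm{val}(x)$ is defined and $f(xy)\ne f(\mathrm{val}(x)\,y)$.

**Lemma 6.** *From a mismatch $(x,y)$ one can compute a suffix of $xy$ whose addition to $E$ increases $\dim\mathrm{row}(S\cup S\Gamma)$.*

*Proof:* Unfold the definition of $\mathrm{val}(x)$. It transforms $xy$ into $\mathrm{val}(x)\,y$ in $|x|+1$ steps. Each step replaces some $\alpha e$ by $\lfloor\alpha\rfloor e$, where $\alpha$ is a combination over $S\cup S\Gamma$ and $e$ is a suffix of $xy$. Membership queries locate a step with $f(\alpha e)\neq f(\lfloor\alpha\rfloor e)$. The new column $e$ separates two combinations over $S\cup S\Gamma$ that had equal rows. $\square$

To *refine* the table is to add this suffix.

### 5.2 The Algorithm

Besides the table, the Learner keeps a dictionary and a set of rules, both initially empty. A *restart* updates the table and deletes all samples and rules.

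Every rule will have the form
$$(h,a)\to\beta z,\qquad\text{where } ha=xz\ \text{ and }\ \mathrm{val}(x)=\mathrm{val}(\beta).\tag{1}$$
Here $x$ and $z$ are tuples, and $\beta$ is a combination of sampled tuples of length at most $|x|$. The tuple $h$ and all summands of $\beta z$ will lie in $H$.

In each round, the Learner submits the automaton defined by its rules. The tests $h\in R$ in that automaton are settled by membership queries. If the Teacher returns a counterexample, the Learner applies Lemma 2 and proceeds as follows.

**Case (i): a rule (1) fails on $y'$.** Then $f(xzy')\ne f(\beta zy')$, although $\mathrm{val}(x)=\mathrm{val}(\beta)$. So $(x,zy')$ is a mismatch, or $(u,zy')$ is one for a summand $u$ of $\beta$. Refine and restart.

**Case (ii): a dead end $(h,c,O)$ with $hcy\in R$.** Let $P$ be the set of prefixes of $hc$. Take the first applicable step.

- **Refine.** If $(x,ae)$ is a mismatch for some $x\in P$, $a\in\Gamma$ and $e\in E$, then refine and restart.
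- **Add a rule.** Suppose there are $t$ with $c_t\ne\varepsilon$ and a factorization $h=bz$ with $z_t=\varepsilon$ such that $\mathrm{val}(x)$ is defined for $x=bc_t$. Take $\ell$ and $F$ from Lemma 4, and let
$$X=\{u\mid(F,u)\in U_\ell,\ u_F=b_F,\ |u|\le|x|\}.$$
If $\mathrm{val}(x)\notin\langle\mathrm{val}(X)\rangle$, add $(F,x)$ to $U_\ell$ and $x$ to $X$. Now choose a combination $\beta$ over $X$ with $\mathrm{val}(\beta)=\mathrm{val}(x)$, and add the rule $(h,c_t)\to\beta z$.
- **Expand.** Otherwise add $P$ to $S$ and restart.

Since $x_F=b_F$, statement 1 of Lemma 4 shows that a new sample satisfies Definition 3. By statement 2, the summands of $\beta z$ lie in $H$. As $\varepsilon\in H$, every reachable history lies in $H$. So the claims made about (1) are maintained.

### 5.3 Analysis

**Proposition 3.** *The algorithm expands at most $n$ times.*

*Proof:* Consider case (ii) when the step Refine does not apply. Take a linearization of $hcy$ whose residuals lie in $Q$. By Lemma 3, it starts with tuples
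$$\varepsilon=x_0,\ x_1,\ \dots,\ x_j=bc_t,\qquad x_{i+1}=x_ia_i,$$
where $h=bz$ and $z_t=\varepsilon$. All of them belong to $P$.

Suppose that $\mathrm{res}(x_i)\in\langle\mathrm{res}(S)\rangle$ for every $i$. Rows are restrictions of residuals to $E$, so $\mathrm{row}(x_i)\in\langle\mathrm{row}(S)\rangle$. We show by induction that every $\mathrm{val}(x_i)$ is defined. This is clear for $x_0$. If it holds for $x_i$, then the absence of mismatches gives
$$\mathrm{row}(\mathrm{val}(x_i)\,a_i)=\mathrm{row}(x_{i+1})\in\langle\mathrm{row}(S)\rangle,$$
so it holds for $x_{i+1}$. Thus $\mathrm{val}(bc_t)$ is defined, and the algorithm adds a rule.

Consequently, every expansion adds a tuple whose residual lies in $Q$ but outside the previous $\langle\mathrm{res}(S)\rangle$. This increases $\dim(Q\cap\langle\mathrm{res}(S)\rangle)$, which is at most $n$. $\square$

**Proposition 4.** *The algorithm terminates. Let $m$ bound the lengths of the counterexamples that lead to case (ii). Then $|S|$, $|E|$, the number of rounds and the size of every hypothesis are at most $(nm|\Gamma|)^{k^{O(k)}}$.*

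*Proof:* No summand on the right of a rule (1) is longer than $ha$. So $|hcy|$ never increases along a run, and $|hc|\le m$ in case (ii). Hence $|P|\le(m+1)^k$, and all samples have length at most $m$.

By Proposition 3, $S$ changes only finitely often, and its final size $s$ is at most $1+n(m+1)^k$. The number $\dim\mathrm{row}(S\cup S\Gamma)$ never decreases. By Lemma 6, there are at most $s(|\Gamma|+1)$ refinements. So there are at most $n+s(|\Gamma|+1)$ restarts.

Consider a period without a restart, and list the samples of one class in the order of their addition. Take a subsequence with nondecreasing lengths. By the test for adding a sample, the value of each member lies outside $\langle\cdot\rangle$ of the values of its predecessors. All these values are combinations over $S_0$, so the subsequence has at most $s$ members. This has two consequences.

First, every class stays finite, since an infinite sequence of natural numbers has an infinite nondecreasing subsequence. If the layers below $\ell$ stay finite, then layer $\ell$ has only finitely many classes. By induction on $\ell$, the dictionary stays finite, and so does $H$. Each round of the period adds a rule for a new pair in $H\times\Gamma$. So the period ends, even if no bound on the counterexamples is assumed.

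Second, a class has at most $s$ samples of each length, hence at most $sm$ in all. Lemma 5 gives $|H|\le(2sm^2)^{k^{O(k)}}$. The period adds at most $|H||\Gamma|$ rules, and each hypothesis has at most $|H|(2|\Gamma|)^k$ states. $\square$

A refinement increases the greatest length in $E$ by at most one more than the length of the current counterexample. So all queries have polynomial length. For fixed $k$, each round consists of polynomially many queries, dynamic programs and Gaussian eliminations. We have proved:

**Theorem 2.** *Fix $k$. Every relation $R$ of finite rank can be learned exactly from membership and equivalence queries, with $k$-tape automata as hypotheses. The time is polynomial in $\mathrm{rk}(R)$, $|\Gamma|$ and the length of the longest counterexample. With $\mathrm{ind}(R)$ in place of $\mathrm{rk}(R)$, all hypotheses can be taken deterministic.*

## 6 Learning MSC Languages and Product Automata

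We return to a Teacher who only classifies MSCs and only returns MSCs as counterexamples. As in [6], an *Assistant* stands between Learner and Teacher. It answers negatively every membership query for a tuple that is not an MSC. In plain mode it also checks each hypothesis before the Teacher sees it. The first half of this check adapts the labelling of states by channel contents used in [6].

**Proposition 5.** *Fix $k$. Given a deterministic $k$-tape automaton, one can decide in polynomial time whether it accepts only MSCs. If it does not, one can compute an accepted tuple that is not an MSC.*

*Proof:* Remove all states that lie on no accepting path, and let $N$ states remain. For each state $q$, fix a shortest word $u_q$ leading to it and a shortest word $v_q$ leading from it to a final state.

*Condition (M1).* Fix a channel. Let $s(w)$ and $r(w)$ be the message sequences sent and received on it in $w$. Put $\delta(w)=r(w)^{-1}s(w)$ in the free group over $Msg$. Then
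$$\delta(ww')=r(w')^{-1}\,\delta(w)\,s(w').$$
Test whether $\delta=1$ on all words $u_qv_q$, and on all words $u_qav_{q'}$ for transitions $q\xrightarrow{a}q'$. A failure is an accepted tuple violating (M1).

If all tests succeed, the displayed identity gives $\delta(u_qa)=\delta(u_{q'})$ for every transition. By induction, $\delta(w)=\delta(u_q)$ whenever $w$ leads to $q$. Thus every accepted tuple satisfies (M1). Moreover, the difference between the numbers of sends and receives on a channel is determined by the state, and its absolute value is less than $N$.

*Condition (M2).* A cycle exists iff there is a cyclic sequence of messages in which the receive of each precedes the send of the next on the same process. In a shortest such sequence, no two receives lie on the same process. Otherwise the earlier one would precede both of the following sends, and the sequence could be shortened. So at most $k$ messages are needed.

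A nondeterministic word automaton can follow the given automaton, guess these at most $2k$ events, and check their order on each process. It must also check that the guessed sends and receives match. When it reads the first of the two events of a message, the current difference on that channel tells how many events of the opposite kind remain until the partner. A counter below $N$ therefore suffices for each message. For fixed $k$, this automaton has $O(N^{k+1})$ states, and we test it for emptiness. $\square$

An MSC language is a *product language* [2, 6] if it contains every MSC each of whose process lines occurs, on the same process, in some member. A *product MPA* consists of one nondeterministic finite automaton over $\Sigma_p$ for each process $p$. It accepts the MSCs whose process lines are all accepted locally.

**Theorem 3.** *Fix the number of processes. Let $\mathcal L$ be an MSC language of finite index, and let $m$ be the size of the largest MSC returned by the Teacher. Using queries about MSCs only, and without a channel bound, one can learn*

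- *(a) a $k$-tape automaton that agrees with $\mathcal L$ on all MSCs, in time polynomial in $\mathrm{rk}(\mathcal L)$, $|Msg|$ and $m$;*
- *(b) a deterministic $k$-tape automaton accepting exactly $\mathcal L$, in time polynomial in $\mathrm{ind}(\mathcal L)$, $|Msg|$ and $m$;*
- *(c) a product MPA accepting $\mathcal L$, within a time bound of the form in (b), provided that $\mathcal L$ is a product language.*

*Proof:* (a) Run the algorithm in linear mode, and stop as soon as the Teacher finds no misclassified MSC. Every counterexample is a counterexample for the relation $\mathcal L$, so the bounds of Section 5 apply.

(b) Run it in plain mode. If a hypothesis accepts a tuple that is not an MSC, the Assistant returns such a tuple by Proposition 5. The only run on this tuple is accepting, so it leads to case (i). The Assistant's counterexamples therefore do not enter the bounds of Proposition 4. Their lengths are polynomial in the size of the hypothesis, so the total time remains polynomial. The final hypothesis accepts only MSCs and agrees with $\mathcal L$ on all of them.

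(c) Take the automaton from (b). For each $p$, erase all labels outside $\Sigma_p$ and remove the resulting silent transitions. This gives a nondeterministic automaton, with no additional states, for the set of $p$-lines of $\mathcal L$. Since $\mathcal L$ is a product language, the product of these automata accepts exactly $\mathcal L$. $\square$

By Proposition 1, parts (a) and (b) apply to all three classes shown learnable in [6]. Part (b) is polynomial on the languages of Examples 1 and 3. Part (a) is also polynomial on those of Example 2, for which every deterministic multitape automaton is exponentially large.

## 7 Conclusion and Future Work

For a fixed set of processes, we have shown that learning from scenarios is polynomial in the rank of the best partial-order reduction, although the learner never sees that reduction. The same construction shows that choosing a schedule with knowledge of the whole scenario saves at most a polynomial number of states over a deterministic multitape automaton.

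The algorithm has not been implemented, and its worst-case exponent is too large for direct use. For determinization, a gap remains between the exponents $\Omega(k)$ and $k^{O(k)}$. The MPA of Theorem 3(c) is nondeterministic and need not be deadlock-free. The languages of Proposition 2 are not product languages, so we leave open whether deadlock-free product MPA can be learned in time polynomial in both the index and the number of processes.

## References

1. B. Abu Radi and O. Kupferman. On semantically-deterministic automata. In *ICALP*, 2023.
2. R. Alur, K. Etessami, and M. Yannakakis. Inference of message sequence charts. *IEEE Trans. Softw. Eng.*, 29(7):623–633, 2003.
3. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
4. V. Arvind, A. Chatterjee, and P. Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. In *FOCS*, 2024.
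5. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.
6. B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Replaying play in and play out: Synthesis of design models from scenarios by learning. In *TACAS*, 2007. Also Technical Report AIB-2006-12, RWTH Aachen.
7. B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Learning communicating automata from MSCs. *IEEE Trans. Softw. Eng.*, 36(3):390–408, 2010.
8. P. C. Fischer and A. L. Rosenberg. Multitape one-way nonwriting automata. *J. Comput. Syst. Sci.*, 2(1):88–101, 1968.
9. P. Godefroid. *Partial-Order Methods for the Verification of Concurrent Systems*, volume 1032 of *LNCS*. Springer, 1996.
10. T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Th. Comp. Sc.*, 78(2):347–355, 1991.
11. R. Majumdar, M. Mukund, F. Stutz, and D. Zufferey. Generalising projection in asynchronous multiparty session types. In *CONCUR*, 2021.
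12. G. Melideo and S. Varricchio. Learning unary output two-tape automata from multiplicity and equivalence queries. In *ALT*, volume 1501 of *LNAI*, pages 87–102. Springer, 1998.
13. A. Muscholl and I. Walukiewicz. Active learning for sound negotiations. In *LICS*, 2022.
14. M. O. Rabin and D. Scott. Finite automata and their decision problems. *IBM J. Res. Dev.*, 3(2):114–125, 1959.
15. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2):299–347, 1993.
16. T. Yokomori. Learning two-tape automata from queries and counterexamples. In *COLT*, pages 228–235, 1993. Journal version in *Math. Systems Theory*, 29, 1996.
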